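# Noisy matrix decomposition at linear rank: Exact asymptotics for arbitrary subspaces, designs and regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex estimators that split a noisy $d\times n$ matrix into a low-rank part and a second structured part, when $d$, $n$ and the rank are proportional. Known error bounds in this regime are accurate only up to constant factors. We determine the exact asymptotics when the columns are i.i.d. and satisfy a symmetry and a concentration condition. For a general convex loss on the columns, the nuclear norm program is asymptotically equivalent to a variational problem for one column. In that problem, the nuclear norm is replaced by a universal function of two covariance matrices. We need no incoherence or rotational invariance of the subspace, no restricted strong convexity of the design, and no decomposability of the second regularizer. We deduce the exact risk of low-rank plus sparse multi-task regression, and a sharp recovery criterion for robust principal component analysis that holds for every subspace. The proof writes the estimator as a sum of two matrices. One looks Gaussian to each column, and the other looks Gaussian to the spectrum.

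## 1 Introduction

Suppose that we observe
$$Y=A(\Theta^\star+\Gamma^\star)+W,$$
where $A$ is a known design, $\Theta^\star\in\mathbb R^{d\times n}$ has low rank, $\Gamma^\star$ is sparse or otherwise structured, and $W$ is noise. With $A=I$, this is the model of robust principal component analysis (PCA). With a general design, it describes $n$ regression tasks that share part of their structure. The standard estimator penalizes $\Theta$ by the nuclear norm and $\Gamma$ by a second norm. We ask how large its error is, and how the error depends on the subspace spanned by $\Theta^\star$.

Most earlier work gives sufficient conditions. Chandrasekaran et al. [6], Candès et al. [4] and Hsu et al. [10] proved recovery when the singular vectors are incoherent. Agarwal, Negahban and Wainwright [1] replaced incoherence by a bound on spikiness, and allowed general designs and decomposable regularizers. Their bounds remain valid when the rank is proportional to $d$, which is also the scaling in their simulations. In that regime the error per entry is of constant order, so a bound up to constants does not determine it. Exact formulas are known when one component is rotated at random in $\mathbb R^{dn}$ [2, 14]. Such a rotation removes the interaction between the subspace and the coordinates, which is what incoherence and spikiness are meant to control.

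Our main result, Theorem 1, is an exact formula that retains this interaction. It reduces the matrix program to a problem for a single column, whose order parameters are two $d\times d$ covariance matrices. Corollary 1 applies it to the estimator of [1], for any bounded design and any norm on the columns of $\Gamma$. Theorem 2 identifies the recovery region of robust PCA, up to its boundary, for every subspace. An example shows that this region can be empty when all leverage scores are equal.

Section 2 describes the programs and the one-column problem. Section 3 states the results and compares them with related work. Section 4 contains the proofs, with three lemmas proved in the appendices. Section 5 discusses what remains open.

**Notation.** We write $\|\cdot\|_N$, $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the nuclear, Frobenius, operator and entrywise $\ell_1$ norms. We write $X_j$ for the $j$th column of $X$, and $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. Every object is a sequence indexed by $d\to\infty$, with $n\asymp d$. These sequences need not converge in any sense.

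## 2 Convex relaxations and the one-column problem

Let $\xi_1,\dots,\xi_n$ be i.i.d. standard Gaussian vectors of dimension $O(d)$. The vector $\xi_j$ generates the data of column $j$. Let $\mathcal C\subset\mathbb R^d$ be closed, convex and symmetric, with radius $O(\sqrt d)$. Both spikiness constraints of [1] have this form. For fixed $\lambda>0$, we study
$$v_d=\frac1{nd}\,\mathbb E\min_{\Theta\in\mathcal C^n}\Big\{\sum_{j=1}^n\ell(\Theta_j;\xi_j)+\lambda\sqrt d\,\|\Theta\|_N\Big\}.\tag{1}$$

**Definition 1.** A loss $\ell$ is *smooth* if:

- it is convex in $x$, and $\mathbb E|\ell(0;\xi)|<\infty$;
- $\ell(-x;-\xi)=\ell(x;\xi)$;
- $\nabla_x\ell$ is $O(1)$-Lipschitz in $(x,\xi)$.

It is *regular* if for each $\epsilon>0$ there is a smooth loss $\ell'$ with $\mathbb E\sup_{x\in\mathcal C}|\ell(x;\xi)-\ell'(x;\xi)|\le\epsilon d$.

The loss need not be a sum over coordinates, and the data need not be Gaussian.

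### 2.1 Some motivating applications

**Example 1 (Multi-task regression).** Let $A$ and $L$ be deterministic matrices with dimensions $O(d)$ and operator norms $O(1)$. Task $j$ has response $y_j=A(\theta^\star_j+\gamma^\star_j)+W_j$, where $\theta_j^\star=Lu_j$. The vectors $u_j$, $\gamma_j^\star$ and $W_j$ are independent. Each has i.i.d. coordinates from a fixed symmetric law of finite variance. Given any norm $\mathcal R$ on $\mathbb R^d$ and a fixed $\kappa\ge0$, consider
$$\min_{\Theta\in\mathcal C^n,\ \Gamma}\ \tfrac12\|Y-A(\Theta+\Gamma)\|_F^2+\lambda\sqrt d\,\|\Theta\|_N+\sum_j\mathcal R(\Gamma_j)+\kappa\big(\|\Theta\|_F^2+\|\Gamma\|_F^2\big).\tag{2}$$
The choices $\kappa=0$, $\mathcal R=\mu\|\cdot\|_1$ and $\mathcal C=[-\alpha,\alpha]^d$ give the estimator of [1], up to scaling. Program (2) has the form (1), with
$$\ell(x;\xi)=\min_\gamma\big\{\tfrac12\|y-A(x+\gamma)\|^2+\mathcal R(\gamma)+\kappa(\|x\|^2+\|\gamma\|^2)\big\}.\tag{3}$$
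This loss is regular. Apart from $\kappa\|x\|^2$, it is a Moreau envelope evaluated at $y-Ax$, so its gradient is Lipschitz in $(x,y)$. Each underlying random variable is an odd function of a Gaussian, and odd Lipschitz functions approximate that function in $L^2$. ♣

**Example 2 (Robust PCA).** Let $Y=\Theta^\star+\Gamma^\star$. The columns of $\Theta^\star$ are $Lu_j$, where $u_j\sim N(0,I_r)$, $r\le d$, and $L$ is any matrix with $\|L\|_{\rm op}\le1$. Each entry of $\Gamma^\star$ is independently nonzero with probability $\beta$. It then equals $s_{ij}m_{ij}$, where $s_{ij}$ is a uniform sign and $m_{ij}>0$ has a fixed law with finite mean $\bar m$. The estimator is
$$\widehat\Theta\in\arg\min_{\Theta\in\mathcal C^n}\ \|Y-\Theta\|_1+\lambda\sqrt d\,\|\Theta\|_N,\qquad \mathcal C=\{x:\|x\|\le2\sqrt d\}.\tag{4}$$
The loss $\|y-x\|_1$ is regular, by the same approximation together with Huber smoothing. ♣

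### 2.2 The one-column problem

Let $G$ be a $d\times n$ standard Gaussian matrix. A *correction* is a random $d\times n$ matrix $H$, defined jointly with $G$, such that
$$\mathbb E[HG^\top]=0,\qquad \mathbb E[HH^\top]\preceq nI.$$
For positive semidefinite $T$ and $S$, define
$$\Psi(T,S)=\frac1{n\sqrt d}\ \inf_{H}\ \mathbb E\,\big\|T^{1/2}G+S^{1/2}H\big\|_N.\tag{5}$$
This function depends only on the dimensions $d$ and $n$.

**Definition 2.** A *split vector* is a random vector $x=z+p$ in $\mathbb R^d$, defined jointly with one copy of $\xi$, with the following properties. The vector $z$ is centered Gaussian and independent of $\xi$, and $\mathbb E[pz^\top]=0$. We write $S=\mathbb E[zz^\top]$ and $T=\mathbb E[pp^\top]$.

The *one-column problem* is
$$V_d=\inf_{x\ \text{split},\ x\in\mathcal C\ \text{a.s.}}\ \Big\{\frac1d\,\mathbb E\,\ell(x;\xi)+\lambda\,\Psi(T,S)\Big\}.\tag{6}$$

## 3 Main results and their consequences

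### 3.1 Results for general losses

**Theorem 1.** *For every regular loss, $v_d-V_d\to0$.*

**Interpretation of the two terms.** If we estimate each column from its own data alone, then $z=0$ and the penalty is $\Psi(T,0)$, the nuclear norm of a Gaussian matrix. The matrix program does better by coordinating the columns. Coordination with covariance $S$ lowers the penalty to $\Psi(T,S)$. Its price is that each column must absorb Gaussian noise with the same covariance $S$. Theorem 1 says that this trade-off is exact.

**Symmetry.** Symmetries of the problem reduce the number of parameters.

**Proposition 1.** *Suppose that a compact group of pairs $(O,O')$ of orthogonal matrices satisfies $O\mathcal C=\mathcal C$ and $\ell(Ox;O'\xi)=\ell(x;\xi)$. Then Theorem 1 remains true if $S$ and $T$ in (6) are required to commute with every such $O$.*

For instance, in Example 1 let $A$ and $L$ consist of $d/k$ identical diagonal blocks, with $\mathcal R=\mu\|\cdot\|_1$ and $\mathcal C$ a box. Signed permutations of the blocks give $S=I\otimes S_0$ and $T=I\otimes T_0$. Selecting a block at random then turns (6) into a problem for a random vector in $\mathbb R^k$.

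### 3.2 Results for multi-task regression

For a split vector $x$, let $\gamma(x)$ attain the minimum in (3).

**Corollary 1.** *In Example 1, let $(\widehat\Theta,\widehat\Gamma)$ solve (2), and let $x$ attain (6) up to $o(1)$. Then*
$$\frac1{nd}\mathbb E\|A(\widehat\Theta+\widehat\Gamma-\Theta^\star-\Gamma^\star)\|_F^2=\frac1d\mathbb E\|A(x+\gamma(x)-\theta^\star-\gamma^\star)\|^2+o(1).$$
*If $\kappa>0$, then also*
$$\frac1{nd}\mathbb E\big[\|\widehat\Theta-\Theta^\star\|_F^2+\|\widehat\Gamma-\Gamma^\star\|_F^2\big]=\frac1d\mathbb E\big[\|x-\theta^\star\|^2+\|\gamma(x)-\gamma^\star\|^2\big]+o(1).$$

The design may be singular, and the pair $(\Theta^\star,\Gamma^\star)$ need not be identifiable. Any error caused by non-identifiability is included in the right-hand side.

### 3.3 Results for robust PCA

In Example 2, define
$$\mathcal G_d(\beta,\lambda)=\beta\bar m+\lambda\Psi(LL^\top,0)-V_d.$$
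This is the amount by which the truth $x=\theta^\star$, with $z=0$, fails to be optimal in the one-column problem.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\lambda>0$, and let $\widehat\Theta$ solve (4).*

*(a) If $\mathcal G_d\to0$ at every point of a neighborhood of $(\beta,\lambda)$, then $\mathbb E\|\widehat\Theta-\Theta^\star\|_1/(nd)\to0$.*

*(b) If $\liminf\mathcal G_d(\beta,\lambda)>0$, then $\liminf\mathbb E\|\widehat\Theta-\Theta^\star\|_1/(nd)>0$.*

Exact recovery cannot be expected in this generality, since the subspace may contain a coordinate vector. The next example shows that leverage and spikiness do not guarantee even approximate recovery at linear rank.

**Example 3 (Equal leverage without recovery).** Fix $k$ and let $L=I_{d/k}\otimes\mathbf 1_k/\sqrt k$. Every leverage score equals $r/d$. The entries of $\Theta^\star$ are Gaussian with a common variance, so its spikiness is $O(\sqrt{\log d})$.

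Let $\phi(u)=\operatorname{sign}(u)\mathbf 1\{|u|>\tau\}$, and let $\pi_\tau=\mathbb P(|N(0,1)|>\tau)$. Take $z=0$ and $x=L(u-t\phi(u))$, replaced by zero on the negligible event that it leaves $\mathcal C$. The loss rises by at most $t\pi_\tau/\sqrt k$. The matrix $T^{1/2}$ is multiplied by a scalar that is at most $1-t\tau\pi_\tau+O(t^2)$. Therefore
$$\mathcal G_d\ge t\pi_\tau\big(\lambda\tau\Psi(LL^\top,0)-k^{-1/2}\big)-O(t^2)-o(1).$$
The quantity $\Psi(LL^\top,0)$ is bounded away from zero. Taking $\tau$ large and then $t$ small shows that recovery fails for every fixed $(\beta,\lambda)$. ♣

### 3.4 Comparison to related work

The formulas of McCoy and Tropp [14] and Amelunxen et al. [2] assume a random rotation of $\mathbb R^{dn}$. Those of Donoho, Gavish and Montanari [7] concern Gaussian measurements. For an unrotated signal with uniformly random singular vectors, He et al. [9] conjectured a scalar state evolution for alternating entrywise and spectral denoising. Yun and Dudeja [20] proved such predictions for three-step estimators of symmetric matrices. We know of no earlier exact result for (2) or (4) that allows a general subspace, design or regularizer. For the Lasso, Celentano, Montanari and Wei [5] give a reduction of a similar kind under general covariance.

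Several ideas in the proof have precedents. Diagram expansions of iterative algorithms appear in [3, 8, 12], and tensor networks for non-separable maps in [13]. Potechin and Xu [17] showed that certain sums of graph matrices behave like Wigner matrices, and Lemma 2 is a counterpart of their result. Lemma 1 uses the Malliavin–Stein method [16]. Applying a one-sided bound to both a program and its dual is the device behind the convex Gaussian min-max theorem [19]. The new ingredients here are formula (6) and contraction estimates that cover arbitrary Lipschitz maps of a column.

## 4 Proofs

### 4.1 Preliminaries

Let $\Xi=[\xi_1\cdots\xi_n]$ be the matrix of Gaussian inputs. We may append $O(d)$ further independent Gaussian rows to $\Xi$; the symbol $\xi_j$ still refers to the original rows.

We use standard facts about Wiener chaos [11]. The *Wick product* $[\![F_1\cdots F_q]\!]$ of elements of homogeneous chaoses is the projection of their product onto the top chaos. It is extended multilinearly. We also use the following consequence of hypercontractivity and the Paley–Zygmund inequality.

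**(H)** A vector-valued Gaussian polynomial of bounded degree that is $O_P(a_d)$ is $O(a_d)$ in every $L^p$.

Two inequalities compare covariances. The first is due to Powers and Størmer [18], and the second follows from Cauchy–Schwarz:
$$\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_N,\qquad \|\mathbb Euu^\top-\mathbb Evv^\top\|_N\le\|u-v\|_{L^2}\big(\|u\|_{L^2}+\|v\|_{L^2}\big).\tag{7}$$

Call a tensor of fixed order at least two *tame* if its indices have ranges $O(d)$ and all its flattenings have operator norm $O(1)$. A flattening is the matrix obtained by splitting the indices into two nonempty groups. A tame tensor has Frobenius norm $O(\sqrt d)$.

We define two classes of random $d\times n$ matrices recursively.

- A *letter* is either $B\Xi$, with $B$ deterministic and $\|B\|_{\rm op}=O(1)$, or a matrix with columns $[\![\mathsf K(X^1_j,\dots,X^q_j)]\!]$. In the second case, $q\ge3$ is odd, $\mathsf K$ is a tame tensor of order $q+1$, and each $X^a$ is $\Xi$ or a chain.
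- A *chain* is $d^{-(m-1)/2}[\![P^1(P^2)^\top P^3\cdots P^m]\!]$, where $m\ge3$ is odd and the $P^a$ are letters.

The shape of the recursion does not depend on $d$, and constants may depend on that shape. Both classes are closed under left multiplication by bounded deterministic matrices. Both commute with signed permutations of the columns of $\Xi$.

A *diagram sum* is a matrix $M=P+Z$, where $P$ is a finite sum of letters and $Z$ is a finite sum of chains. A random matrix $X$ is *representable* if for every $\epsilon>0$ there is a diagram sum $M$ with $\limsup\|X-M\|_{L^2}/d\le\epsilon$.

The first lemma says that chains look Gaussian to a column.

**Lemma 1.** *Let $Z^1,\dots,Z^s$ be chains, let $\Xi^1,\dots,\Xi^s$ be new $d\times n$ blocks of inputs, and fix $\epsilon\in(0,1]$. Let $w=(w^0,\dots,w^s)$ consist of the first columns of $\Xi,\ Z^1+\epsilon\Xi^1,\dots,Z^s+\epsilon\Xi^s$. Its covariance satisfies $\epsilon^2I\preceq\Sigma\preceq O(1)I$. The inputs can be coupled with $g\sim N(0,\Sigma)$ so that, for every tame $\mathsf K$ and all $a_1,\dots,a_q$,*
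$$\big\|[\![\mathsf K(w^{a_1},\dots,w^{a_q})]\!]-[\![\mathsf K(g^{a_1},\dots,g^{a_q})]\!]\big\|_{L^2}=o(\sqrt d).$$
*Moreover, $g^0$ is independent of $(g^1,\dots,g^s)$.*

The second says that letters look Gaussian to the spectrum. Call $F$ a *smooth spectral function* if $F(X)=d\sum_i\varphi(\sigma_i(X)/\sqrt d)$, where $\varphi$ is even and $\varphi'$ is Lipschitz.

**Lemma 2.** *Let $M=P+Z$ be a diagram sum, and let $F$ be a smooth spectral function. Put $T_0=\mathbb E[P_1P_1^\top]$ and $S_0=\mathbb E[Z_1Z_1^\top]$.*

*(a) Some correction $H$ satisfies $\mathbb EF(T_0^{1/2}G+S_0^{1/2}H)=\mathbb EF(M)+o(d^2)$.*

*(b) The matrix $\nabla F(M)$ is representable.*

*(c) $\mathbb E\langle P,Z\rangle=o(d^2)$.*

**Lemma 3.** *Let $X$ be representable, and let $f$ be odd and $O(1)$-Lipschitz with values in $\mathbb R^d$. Then the matrix with columns $f(X_j,\xi_j)$ is representable.*

These lemmas are proved in Appendices B, C and D.

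### 4.2 Proof of Theorem 1

Call $(x,X)$ an *admissible pair* if $x$ is a split vector and $X=T^{1/2}G+S^{1/2}H$ for some correction $H$. Given a loss $\Lambda$ and a matrix function $F$, its cost is
$$\mathcal J_{\Lambda,F}(x,X)=\frac1d\mathbb E\Lambda(x;\xi)+\frac1{nd}\mathbb EF(X).$$

**Lemma 4.** *Let $X$ be representable, let $\Lambda$ be a smooth loss, and let $F$ be a smooth spectral function. For every $\delta>0$ and all large $d$, some admissible pair has cost at most*
$$\frac1{nd}\mathbb E\Big[\sum_j\Lambda(X_j;\xi_j)+F(X)\Big]+\delta.$$

*Proof.* We have $\Lambda(x;\xi)-\Lambda(0;\xi)=\int_0^1\langle\nabla\Lambda(tx;\xi),x\rangle\,dt$, and $\nabla\Lambda(0;0)=0$. Hence $\mathbb E\Lambda/d$ is uniformly continuous in $(x,\xi)/\sqrt d$ on bounded subsets of $L^2$, as long as $\xi$ remains standard Gaussian. Similarly, $\mathbb EF/d^2$ is uniformly continuous in $X/d$. We may therefore assume that $X=P+Z$ is a diagram sum.

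Apply Lemma 1 to the chains that are summands of $Z$ or arguments of the summands of $P$. Replacing each such chain $Z^a$ by $Z^a+\epsilon\Xi^a$ moves $P_1$ and $Z_1$ by $O(\epsilon\sqrt d)$ in $L^2$. Replacing $w$ by $g$ then gives vectors $p$ and $z$, at a further distance $o(\sqrt d)$.

Let $\xi$ be the part of $g^0$ that corresponds to $\xi_1$. The vector $z$ is linear in $g^1,\dots,g^s$, so it is Gaussian and independent of $\xi$. The vector $p$ is a linear function of $g^0$ plus Hermite polynomials of order at least three, so $\mathbb E[pz^\top]=0$. Thus $x=z+p$ is split.

Pair $x$ with the correction from Lemma 2(a). By (7), replacing $(T_0,S_0)$ with $(T,S)$ moves the matrix by $O(\sqrt\epsilon\,d)$ in $L^2$. Taking $\epsilon$ small proves the claim. ∎

The next lemma is weak duality for the one-column problem. Let $F^*$ be the convex conjugate of $F$, and put $\Lambda^\circ(u;\xi)=\sup_x\{-\langle u,x\rangle-\Lambda(x;\xi)\}$.

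**Lemma 5.** *Any two admissible pairs satisfy $\mathcal J_{\Lambda,F}(x,X)+\mathcal J_{\Lambda^\circ,F^*}(x',X')\ge0$.*

*Proof.* Put $a=\|S^{1/2}S'^{1/2}\|_N$ and $b=\|T^{1/2}T'^{1/2}\|_N$. Write $z=S^{1/2}g$, where $g$ is standard Gaussian, independent of $\xi$ and uncorrelated with $p$. Write $z'=S'^{1/2}g'$ in the same way.

Couple $x$ and $x'$ so that they share $\xi$ and $g'=Og$. Choose the orthogonal matrix $O$ so that $\mathbb E\langle z,z'\rangle=-a$. The cross terms vanish, and $\mathbb E\langle p,p'\rangle\le b$. Hence
$$\mathbb E[\Lambda(x;\xi)+\Lambda^\circ(x';\xi)]\ge-\mathbb E\langle x,x'\rangle\ge a-b.$$

Next couple $X$ and $X'$ by $G'=O'G$, choosing $O'$ so that $\mathbb E\langle T^{1/2}G,T'^{1/2}G'\rangle=nb$. Again the cross terms vanish. Since $\|\mathbb EHH'^\top\|_{\rm op}\le n$, we obtain
$$\mathbb E[F(X)+F^*(X')]\ge\mathbb E\langle X,X'\rangle\ge n(b-a).$$
The two normalized bounds sum to zero. ∎

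We now prove the theorem. The approximation in Definition 1 changes $v_d$ and $V_d$ by at most $\epsilon$, so we may assume that $\ell$ is smooth.

**Smoothing.** Let $F=\lambda\sqrt d\,\|\cdot\|_N$. For $\eta>0$, define
$$\ell_\eta(x;\xi)=\min_{x'\in\mathcal C}\Big\{\ell(x';\xi)+\frac{\|x-x'\|^2}{2\eta}\Big\}+\eta\|x\|^2,$$
$$F_\eta(X)=\min_{X'}\Big\{F(X')+\frac{\|X-X'\|_F^2}{2\eta}\Big\}+\eta\|X\|_F^2.$$
Both are strongly convex with Lipschitz gradients. Hence $\ell_\eta$ and $\ell_\eta^\circ$ are smooth losses, and $F_\eta$ and $F_\eta^*$ are smooth spectral functions. Let $v^\eta_d$ be the value (1) with $(\ell_\eta,F_\eta)$ in place of $(\ell,F)$ and no constraint. Let $V^\eta_d$ be the infimum of $\mathcal J_{\ell_\eta,F_\eta}$ over admissible pairs.

An admissible pair satisfies $\mathbb E\|X\|_F^2\le n\mathbb E\|x\|^2$, and $\mathcal C$ is bounded. Therefore $v_d^\eta\le v_d+O(\eta)$ and $V_d^\eta\le V_d+O(\eta)$.

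For the converse, note that $F_\eta\ge F-O(\eta d^2)$. Given a split vector $x$, let $x'\in\mathcal C$ attain the minimum that defines $\ell_\eta$, and put $\delta^2=\mathbb E\|x-x'\|^2/d$. Linear regression on $z$ splits $x'$ as $z'+p'$, with each part within $\delta\sqrt d$ of the original in $L^2$. By (7), $\Psi$ changes by $O(\sqrt{\delta+\delta^2})$. Thus
$$\mathcal J_{\ell_\eta,F_\eta}(x,X)\ \ge\ \frac1d\mathbb E\ell(x';\xi)+\lambda\Psi(T',S')+\frac{\delta^2}{2\eta}-O\big(\sqrt{\delta+\delta^2}+\eta\big).\tag{8}$$
It follows that $V_d^\eta\ge V_d-O(\eta^{1/3})$. Since $F$ is $O(d)$-Lipschitz, the same replacement in each column gives $v_d^\eta\ge v_d-O(\eta)$. It remains to prove that $v_d^\eta-V_d^\eta\to0$ for fixed $\eta$.

**The smoothed problem.** Let $\widehat X$ be its minimizer. Strong convexity gives $\|\widehat X\|_{L^2}=O(d)$. Gradient descent from zero converges to $\widehat X$ at a geometric rate that does not depend on $d$. The map $\nabla F_\eta$ is Lipschitz, so Lemmas 2(b) and 3 show that every iterate is representable. Hence $\widehat X$ and $\widehat U=\nabla F_\eta(\widehat X)$ are representable.

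Lemma 4 applied to $\widehat X$ gives $V_d^\eta\le v_d^\eta+o(1)$.

For the other direction, optimality gives $\widehat U_j=-\nabla\ell_\eta(\widehat X_j;\xi_j)$. Equality therefore holds in both Fenchel inequalities, and
$$\frac1{nd}\mathbb E\Big[\sum_j\ell_\eta^\circ(\widehat U_j;\xi_j)+F_\eta^*(\widehat U)\Big]=-v_d^\eta.$$
Lemma 4 applied to $\widehat U$ gives an admissible pair whose cost under $(\ell_\eta^\circ,F_\eta^*)$ is at most $-v_d^\eta+o(1)$. Lemma 5 then gives $V_d^\eta\ge v_d^\eta-o(1)$. ∎

### 4.3 Proof of Proposition 1

Averaging the smooth approximations over the group, we may assume that $\ell$ is smooth. By uniqueness, $\widehat X(O'\Xi)=O\widehat X(\Xi)$.

Let $M$ be a diagram sum within $\epsilon d$ of $\widehat X$. For any sequence of group elements, $O^\top M(O'\Xi)$ is another such diagram sum. Apply Lemma 2(c) to their difference. It shows that their letter parts are within $(2\epsilon+o(1))d$ of each other, and likewise their chain parts. By (7), $S_0$ and $T_0$ are nearly invariant in nuclear norm, uniformly over the group.

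Now follow Lemma 4 and (8), where near-optimality forces $\delta\to0$ as $\eta\to0$. For any $\epsilon>0$ and large $d$, we obtain an $\epsilon$-optimal vector $x=S^{1/2}g+p$ for (6), with $\mathbb E[pg^\top]=0$ and
$$\|OSO^\top-S\|_N+\|OTO^\top-T\|_N\le\epsilon d\quad\text{for all }O.$$

Replace $(x,g,\xi)$ by $(Ox,Og,O'\xi)$, where the group element is Haar distributed and independent. This preserves the loss and the constraint. Split the new vector by regression on $Og$. Its covariances are
$$\bar S=\big(\mathbb E\,OS^{1/2}O^\top\big)^2,\qquad \bar T=\mathbb E\,O(S+T)O^\top-\bar S.$$
They commute with the group. By (7), they are within $O(\sqrt\epsilon\,d)$ of $S$ and $T$ in nuclear norm. Hence $\Psi$ changes by $O(\epsilon^{1/4})$. ∎

### 4.4 Proof of Corollary 1

Let $J$ be the objective in (2), and let $Q$ be either of the two squared errors, viewed as a function of $(\Theta,\Gamma)$. Then $J-cQ$ is convex, with $c=1/2$ for the first error and $c=\kappa$ for the second.

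For $|t|\le c/2$, the objective $J+tQ$ also has the form (1). Completing the square in $\gamma$ writes its loss as a quadratic plus a Moreau envelope, so this loss is regular as in Example 1. Let $v(t)$ and $V(t)$ be the corresponding values (1) and (6).

Write $\widehat Q=Q(\widehat\Theta,\widehat\Gamma)$, and let $\rho$ be the distance to $(\widehat\Theta,\widehat\Gamma)$ in the seminorm that defines $Q$. On the feasible set, $J\ge\min J+c\rho^2$ and $|Q-\widehat Q|\le\rho^2+2\rho\widehat Q^{1/2}$. Therefore
$$\min(J+tQ)\ge\min J+t\widehat Q-2t^2\widehat Q/c.$$
Comparing with the point $(0,0)$ shows that $e:=\mathbb E\widehat Q/(nd)=O(1)$.

Let $e'$ be the normalized one-column error of $x$. Using $x$ as a candidate gives $V(t)\le V(0)+te'+o(1)$. By Theorem 1,
$$t(e'-e)\ge-O(t^2)-o(1).$$
This holds for both signs of $t$, so $e'-e\to0$. ∎

### 4.5 Proof of Theorem 2

Put $N=nd$ and $\widehat\Delta=\widehat\Theta-\Theta^\star$. The event $\Theta^\star\notin\mathcal C^n$ has exponentially small probability and contributes $o(N)$ to every expectation below. We work on its complement. The set $\mathcal D=\mathcal C^n-\Theta^\star$ is then convex, contains zero, and has Frobenius radius at most $4\sqrt N$. All minima are taken over $\mathcal D$.

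Let $h(\Delta)$ be the objective of (4) at $\Theta^\star+\Delta$, minus its value at $\Theta^\star$. Theorem 1 gives
$$-\mathbb E\min h/N=\mathcal G_d+o(1).$$

**Proof of part (b).** Let $\Theta^\star=UDV^\top$ be a compact singular value decomposition, and put $B=\sqrt d\,UV^\top$. By convexity,
$$-h(\widehat\Delta)\le\|\widehat\Delta\|_1+\lambda|\langle B,\widehat\Delta\rangle|.$$
Each row of $B$ is rotationally invariant and has norm at most $\sqrt d$, so $\mathbb EB_{ij}^4=O(1)$. Hölder's inequality now gives $\mathcal G_d\le O\big((\mathbb E\|\widehat\Delta\|_1/N)^{1/2}\big)+o(1)$.

**Proof of part (a).** Let $\Omega$ be the support of $\Gamma^\star$, and define
$$\nu(\Delta)=\sqrt d\,(\|\Theta^\star+\Delta\|_N-\|\Theta^\star\|_N),\qquad h_0(\Delta)=\lambda\nu(\Delta)+\|\Delta_{\Omega^c}\|_1-\sum_\Omega s_{ij}\Delta_{ij}.$$
Then $h_0\le h$, so $h_0(\widehat\Delta)\le0$. For $t\in(0,1)$, convexity of $\nu$ gives
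$$h(t\Delta)\le t\,h_0(\Delta)+2t\sum_\Omega|\Delta_{ij}|\mathbf 1\{m_{ij}<t|\Delta_{ij}|\}.$$
The last sum is at most $\|\Delta\|_F\,|\{(i,j):m_{ij}<\sqrt t\}|^{1/2}+\sqrt t\,\|\Delta\|_F^2$. Letting $d\to\infty$ and then $t\to0$ shows that
$$\mathbb E|\min h_0|=o(N)\tag{9}$$
at every parameter pair in the neighborhood. Choose $\beta'\in(\beta,2\beta]$ and $\lambda'<\lambda$ so that $(\beta',\lambda)$ and $(\beta,\lambda')$ lie in it.

First, corrupt further entries independently to reach level $\beta'$. Given the original data, the expected value of the new function $h_0$ at $\widehat\Delta$ is
$$h_0(\widehat\Delta)-\frac{\beta'-\beta}{1-\beta}\|\widehat\Delta_{\Omega^c}\|_1.$$
Thus (9) gives $\mathbb E\|\widehat\Delta_{\Omega^c}\|_1=o(N)$.

Second, (9) at $(\beta,\lambda')$ gives $(\lambda-\lambda')\nu(\widehat\Delta)\le o_P(N)$. So for any $\epsilon>0$, with probability tending to one, $\widehat\Delta$ belongs to $\mathcal K=\{\Delta\in\mathcal D:\nu(\Delta)\le\epsilon N\}$. This set depends only on $\Theta^\star$.

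Third, let $\Omega'$ be the support at level $\beta'$. By (9),
$$\mathbb E\sup_{\mathcal K}\Big\{\sum_{\Omega'}s_{ij}\Delta_{ij}-\|\Delta_{\Omega'^c}\|_1\Big\}\le\lambda\epsilon N+o(N).$$
The contraction inequality [15] states that, for any offset $a$ and uniform signs $s_i$,
$$\mathbb E\sup_\Delta\Big\{a(\Delta)+\sum_is_i|\Delta_i|\Big\}\le\mathbb E\sup_\Delta\Big\{a(\Delta)+\sum_is_i\Delta_i\Big\}.$$
The same bound therefore holds for $\mathbb E\sup_{\mathcal K}\sum\zeta_{ij}|\Delta_{ij}|$, where the $\zeta_{ij}$ are independent, equal to $1$ with probability $\beta'/2$ and to $-1$ otherwise.

As in the derandomization argument of [4], couple $\zeta$ and $\Omega$ entry by entry so that $\{\zeta=1\}\subset\Omega$. Conditioning on $\Omega$ and using Jensen's inequality gives
$$\mathbb E\sup_{\mathcal K}\big\{(\beta'/\beta-1)\|\Delta_\Omega\|_1-\|\Delta_{\Omega^c}\|_1\big\}\le\lambda\epsilon N+o(N).$$
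The supremum is nonnegative. Together with the first two steps, this yields $\mathbb E\|\widehat\Delta_\Omega\|_1\le O(\epsilon N)+o(N)$. Letting $\epsilon\to0$ completes the proof. ∎

## 5 Discussion

We have shown that nuclear norm programs with i.i.d. columns reduce to a one-column problem. The reduction gives the exact risk and recovery region of convex matrix decomposition without conditions on the geometry of the subspace.

The formula is variational, and we have not solved it in closed form for a general subspace. The proof gives no rate of convergence. The concentration condition excludes a constant fraction of entirely corrupted columns, as in the column-sparse model of [1]. Extending the result to that model, or to a fully deterministic $\Theta^\star$, remains open.

## A Graphs and contraction bounds

For a letter $P$, put $\bar P=P/\sqrt d$. A *word* is a Wick product of one or more such matrices in which transposed and untransposed factors alternate. Each letter and each chain is $\sqrt d$ times a word.

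We attach to each word a bipartite multigraph with two *roots*, one for each index of the matrix. An edge stands for a factor $\Xi_{bk}$. It joins a row vertex, which carries $b$, to a column vertex, which carries $k$. Each vertex holds a tensor with one index for every incident edge. A root has one additional output index. The construction is recursive.

- The letter $B\Xi$ is a single edge, with tensors $B$ and $I_n$.
- For a letter built from $\mathsf K$, identify the column roots of its arguments. Also identify their row roots, contracting the output indices with $\mathsf K$.
- For a product, identify consecutive roots and contract their output indices.

Column vertices always hold $\sum_ke_k\otimes\cdots\otimes e_k$, which is tame. Row tensors are also tame, because contracting two tame tensors along one index preserves tameness. Indeed, in any flattening of the result, one tensor has an index on the input side and the other has an index on the output side. The flattening is then a composition of two bounded operators.

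A word with vertex set $V$ is a Wick polynomial. Its kernel is $d^{-(|V|-1)/2}$ times the tensor product of its vertex tensors. The $L^2$ norm of a Wick polynomial is at most a constant times the Frobenius norm of its kernel. Hence words have $L^2$ norm $O(\sqrt d)$. Using a flattening at the row root, we also see that a column of a letter or chain has covariance $O(1)$ in operator norm.

Induction on the construction gives three properties.

**(G1)** Every non-root vertex is joined to each root by a path that avoids the other root.

**(G2)** In a letter, no non-root vertex separates the roots.

**(G3)** In a chain, no edge joins the roots, and the non-root vertices induce a connected graph.

By the product formula [11], the product of two Wick polynomials is a sum over partial matchings $\pi$ between their edges. The term for $\pi$ is a Wick polynomial whose kernel is obtained by contracting both indices of each matched pair of edges. These contractions, together with any contraction of output indices, group the vertices into connected *clusters*.

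A vertex is *open* if it has an uncontracted index, and *closed* otherwise. It is *touched* if its cluster has at least two vertices. All neighbors of a closed vertex in its own graph are touched.

**Lemma 6.** *A cluster with $s$ vertices has Frobenius norm $O(d^{(s-\Delta)/2})$, where the deficit $\Delta$ may be taken as follows:*

- *$\Delta=0$ for a single vertex or a pair of closed vertices;*
- *$\Delta=2$ if $s\ge3$ and at least two vertices are open;*
- *$\Delta=1$ in all other cases.*

*Proof.* Add the vertices one at a time, keeping the set connected. Each vertex multiplies the norm by $O(\sqrt d)$. A vertex other than the first multiplies it by only $O(1)$ if it has an index that is not contracted with an earlier vertex.

If $s=2$, put an open vertex second. If $s\ge3$, begin with a path on three vertices, which saves a factor at the middle one. If $s\ge3$ and two vertices are open, begin at a third vertex, which saves a factor at both. ∎

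When we study the first column, we fix the output index of each column root to be $1$, and we do not count these roots as vertices. A cluster containing such a root has norm one. Its deficit is therefore the number of its other vertices.

## B Proof of Lemma 1

The upper bound on $\Sigma$ was noted in Appendix A. The lower bound and the independence of $g^0$ hold because chains are uncorrelated with all the inputs.

**Integration by parts.** Let $z$ be the first column of a chain with $m$ edges. Let $z'$ be the first column of $\Xi$, or of a chain with at most $m$ edges. Fix an edge $e$ at the row root of $z$. Leaving that slot of the kernel open gives vector fields $u_a$ with $\mathbb E[z_aF]=\mathbb E\langle u_a,\nabla F\rangle$. Put $\tau_{ab}=\langle u_a,\nabla z'_b\rangle$. We claim that
$$\|\tau-\mathbb E[zz'^\top]\|_{L^2}=O(1).\tag{10}$$

The matrix $\tau$ is the sum of the terms whose matching includes $e$. The perfect matchings sum to $\mathbb E[zz'^\top]$. A term with total deficit $\Delta$ has norm $O(d^{1-\Delta/2})$. It suffices to show that $\Delta\le1$ forces the matching to be perfect.

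The row root of $z$ is open and touched, so its cluster accounts for the whole deficit. Every touched non-root vertex of $z$ is then closed. Indeed, such a vertex lies either in a closed pair or in the cluster of the row root. In the second case that cluster has at least three vertices, and Lemma 6 allows it only one open vertex.

The other endpoint of $e$ is a touched non-root vertex. By (G3), all non-root vertices of $z$ are closed, and all $m$ edges of $z$ are matched. Since $z'$ has at most $m$ edges, the matching is perfect. This proves (10).

**The coupling.** Let $\phi$ be a smooth $1$-Lipschitz function of $w$, and let $\phi_\epsilon$ be its average over the added noise. Write $\nabla_z$ for differentiation in the chain coordinates. Gaussian integration by parts and Bessel's inequality give $\|\nabla_z\nabla\phi_\epsilon\|_F\le1/\epsilon$.

Let $z$ now collect the chains with the largest number of edges, and let $y$ collect the remaining arguments. Let $\tilde z$ be an independent Gaussian vector with the covariance of $z$. Then
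$$\frac{\partial}{\partial t}\mathbb E\phi_\epsilon(\sqrt t\,z+\sqrt{1-t}\,\tilde z,\ y)=\frac12\mathbb E\langle\tau_{zz}-\operatorname{Cov}z,\nabla_z^2\phi_\epsilon\rangle+\frac1{2\sqrt t}\mathbb E\langle\tau_{zy},\nabla_z\nabla_y\phi_\epsilon\rangle.$$
Different chaoses are uncorrelated, so (10) shows that the integral over $t$ is $O(1/\epsilon)$. Repeat this step in decreasing order of the number of edges. We obtain $|\mathbb E\phi(w)-\mathbb E\phi(g)|=O(1)$. Kantorovich duality gives a coupling with $\mathbb E\|w-g\|=O(1)$.

**Polynomials.** Let $\mathcal H$ be the polynomial with $\mathcal H(g)=[\![\mathsf K(g^{a_1},\dots,g^{a_q})]\!]$. For $l\ge1$, view $J=\nabla^l\mathcal H(g)$ as a matrix whose rows are indexed by the output. Every term in the product formula for $JJ^\top$ contracts two tame tensors along at least one index and leaves their outputs free. Hence $\|JJ^\top\|_{L^2}=O(\sqrt d)$, and $\|J\|_{\rm op}=O_P(d^{1/4})$.

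Taylor's formula gives $\|\mathcal H(w)-\mathcal H(g)\|=O_P(d^{1/4})$. By (H), both vectors are $O(\sqrt d)$ in $L^4$. Therefore
$$\|\mathcal H(w)-\mathcal H(g)\|_{L^2}=o(\sqrt d).\tag{11}$$

**Wick products.** Put $R=[\![\mathsf K(w^{a_1},\dots,w^{a_q})]\!]$. Grade the Hermite polynomials in the inputs by giving each entry of $\Xi^a$ a weight equal to the number of edges of $Z^a$, and each other input weight one. Each $w^a$ is then homogeneous, and $R$ is the top component of $\mathcal H(w)$. Hence
$$\|\mathcal H(w)-R\|_{L^2}^2=\|\mathcal H(w)\|_{L^2}^2-\|R\|_{L^2}^2.\tag{12}$$

Expand $\|R\|_{L^2}^2$ over perfect matchings. Those that match whole arguments to whole arguments sum exactly to $\|\mathcal H(g)\|_{L^2}^2$. A matching of deficit $\Delta$ contributes $O(d^{1-\Delta/2})$. If $\Delta=0$, all clusters are pairs, so the matching is an isomorphism of rooted graphs. By (G3), it then matches whole arguments. Thus $\|R\|_{L^2}^2=\|\mathcal H(g)\|_{L^2}^2+O(\sqrt d)$. With (11) and (12), this proves the lemma. ∎

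## C Proof of Lemma 2

**A product rule.** For letters $P,Q,R,\dots$, we claim that
$$\bar P\,[\![\bar Q^\top\bar R\cdots]\!]=[\![\bar P\bar Q^\top\bar R\cdots]\!]+\mathbb E[\bar P\bar Q^\top]\,[\![\bar R\cdots]\!]+E,\qquad\|E\|_{L^2}=O(1).\tag{13}$$
The same holds with every factor transposed. An empty Wick product is the identity.

Let $\mathcal A$ be the graph of $P$, and let $\mathcal B$ be the graph of the word that it multiplies. Let $v\in\mathcal A$ and $v'\in\mathcal B$ be the roots whose outputs are contracted, and let $u$ be the other root of $\mathcal A$. The empty matching gives the first term in (13). The perfect matchings between $P$ and $Q$ give the second. A matching of deficit $\Delta$ contributes $O(d^{1-\Delta/2})$. It suffices to show that a nonempty matching with $\Delta\le1$ is of the second kind.

Follow any path from $v$ to $u$. Since $u$ is open, the path has a first open vertex, and this vertex is touched. The same holds for paths between the roots of $\mathcal B$. By Lemma 6, exactly one cluster contains open touched vertices. It is a pair $\{x,y\}$ with $x\in\mathcal A$ and $y\in\mathcal B$. All other touched vertices lie in closed pairs. Each of $x$ and $y$ lies on every path between the roots of its graph. By (G2), $x\in\{u,v\}$.

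Suppose that $x=v$. Some matched edge of $\mathcal A$ has an endpoint other than $v$. By (G1), that endpoint is joined to $u$ by a path avoiding $v$. The first open vertex on this path is touched and differs from $x$, which is a contradiction.

Thus $x=u$. By (G1), every other vertex of $\mathcal A$ is closed, so every edge of $\mathcal A$ is matched. All nontrivial clusters are pairs, so the matching embeds $\mathcal A$ in $\mathcal B$. The image consists of the component of $v'$ in $\mathcal B\setminus\{y\}$, together with its edges to $y$. Since $y$ lies on every path between the roots, the image is an initial string of letters. By (G2) for $\mathcal A$, this string is the single letter $Q$. This proves (13).

**Operator norms.** Apply (13) repeatedly to $(\bar P\bar P^\top)^m$. We obtain
$$\|\bar P\|_{\rm op}^{2m}\le O_P(\sqrt d)+O_P(1)\,(1+\|\bar P\|_{\rm op})^{2m-2}.$$
Hence $\|\bar P\|_{\rm op}=O_P(d^\delta)$ for every $\delta>0$. Call a polynomial error *negligible* if its Frobenius norm is $O_P(d^\delta)$ for every $\delta>0$. By (H), the same bound then holds in $L^2$. Negligible errors remain negligible when multiplied by normalized letters.

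**Comparison with Gaussian matrices.** By (13) and induction, each word equals a polynomial in its letters and bounded deterministic matrices, up to a negligible error. Conversely, each such polynomial equals a sum of words and a constant term, up to a negligible error.

The coefficients in these expansions depend only on the joint covariance of the first columns of the letters. Indeed, invariance under signed permutations gives
$$\mathbb E[\bar P\bar Q^\top]=\tfrac nd\,\mathbb E[P_1Q_1^\top],\qquad\mathbb E[\bar P^\top\bar Q]=\tfrac1d\,\mathbb E\langle P_1,Q_1\rangle\, I.$$

Consider the letters that are summands of $M$ or factors of its chains. Replace them by jointly Gaussian matrices with i.i.d. columns and the same joint column covariance. These matrices are letters too. Call the resulting diagram sum $\tilde M=\tilde P+\tilde Z$. Words have mean zero, so corresponding polynomials have the same expectation up to a negligible error.

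In particular, the expected singular value distributions of $M/\sqrt d$ and $\tilde M/\sqrt d$ have the same even moments up to $o(1)$. Normalized Gaussian matrices have bounded operator norm. Hence there is a constant $C$ such that, for each $m$, the moment of order $2m$ is at most $C^{2m}+o(1)$. By Weierstrass approximation, with higher moments controlling the tails, $\mathbb EF(M)=\mathbb EF(\tilde M)+o(d^2)$.

For part (a), write $\tilde P=T_0^{1/2}G$. Put $S_1=\mathbb E[\tilde Z\tilde Z^\top]/n$ and $H=(S_1^{1/2})^\dagger\tilde Z$. The matrix $\tilde Z$ lies in chaoses of order at least three, so $H$ is a correction. The comparison gives $\|S_1-S_0\|_N=o(d)$, and (7) completes the proof.

For part (b), approximate $\varphi'$ on $[-C-1,C+1]$ by an odd polynomial. By the moment bounds, applying this polynomial to the singular values of $M/\sqrt d$ approximates $\nabla F(M)/\sqrt d$. The result expands into words of odd length, which are normalized letters and chains.

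Part (c) follows from the comparison and the identity $\mathbb E\langle\tilde P,\tilde Z\rangle=0$. ∎

## D Proof of Lemma 3

Since $f$ is Lipschitz, we may assume that $X$ is a diagram sum. We may also add noise to its chains, as in the proof of Lemma 4. By Lemma 1, $f(X_1,\xi_1)$ is then within $o(\sqrt d)$ in $L^2$ of
$$h(g)=f(\mathcal H(g),\xi).$$
Here $\mathcal H$ is a sum of odd Hermite polynomials with tame coefficients, and $\xi$ is part of $g^0$. The function $h$ is odd.

The matrices $\Sigma^{1/2}$ and $\Sigma^{-1/2}$ are bounded. For the next two estimates, we may therefore change coordinates so that $g$ is standard Gaussian.

First, $\mathbb E\|\nabla h\|_F^2=O(d)$. Truncating the Hermite expansion of $h$ at order $k$ thus has squared error $O(d/k)$.

Second, each coefficient $\mathsf K_q=\mathbb E\nabla^qh$, understood in the weak sense, is tame. To see this, note that every polynomial vector field $b$ of bounded degree satisfies
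$$\|(\nabla h)\,b\|_{L^2}=O(\|b\|_{L^2}).\tag{14}$$
Indeed, $f$ is Lipschitz. Moreover, each term in the product formula for $(\nabla\mathcal H)b$ applies a flattening of a tame tensor to a kernel of $b$.

Write $g=(g'+g'')/\sqrt2$, with $g'$ and $g''$ independent standard Gaussians. Let $\mathsf A$ be a tensor carrying the output index and $a<q$ input indices. Let $\mathsf B$ carry the other $q-a$ input indices. Form the vectors $\alpha=[\![\mathsf A(g',\dots,g')]\!]$ and $b=[\![\mathsf B(g'',\dots,g'')]\!]$, of degrees $a$ and $q-a-1$. Gaussian integration by parts gives
$$\langle\mathsf K_q,\mathsf A\otimes\mathsf B\rangle=2^{(q-1)/2}\,\mathbb E\langle\alpha,(\nabla h)\,b\rangle.$$
By Cauchy–Schwarz and (14), applied conditionally on $g'-g''$, this is $O(\|\mathsf A\|_F\|\mathsf B\|_F)$. Thus $\mathsf K_q$ is tame.

Apply Lemma 1 again, with the same coupling, to replace $g$ by $w$ in the truncated expansion. We obtain the first column of a diagram sum. The linear terms give chains and letters, and the terms of odd order at least three give letters. The squared error in this column is $O(d/k)+o(d)$. By exchangeability it is the same in every column. Taking $k$ large proves the lemma. ∎
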